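# Zero-error coding rates between stop feedback and full feedback: a general converse and the exact tradeoff for permutation-invariant channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable-length codes with zero error probability over a discrete memoryless channel (DMC) whose feedback link is limited. For every DMC, we prove a nonasymptotic converse bound that accounts for the entropy of the feedback and can lie strictly below the Shannon capacity $C$. The proof combines a change of measure with polynomial interpolation. The bound is asymptotically tight when the rows of the transition matrix are all the permutations of one probability vector that has at least one zero entry. For these channels, the zero-error stop-feedback capacity and the zero-undetected-error capacity both equal a water-filling expression $\Gamma$, and the zero-error capacity with feedback of rate $R_{\rm f}$ is $\min\{C,\Gamma+R_{\rm f}\}$. On such a channel with $q$ outputs, stop feedback achieves $C$ if and only if no nonzero transition probability is smaller than $1/q$. The converse also shows that erasure channels are extremal: for $q\ge3$ and $0<\delta\le 1/q$, no DMC with $q$ outputs and transition probabilities at most $1-\delta$ has a larger zero-error stop-feedback capacity than the $(q-1)$-ary erasure channel with erasure probability $\delta$.

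## I. Introduction

If some output of a discrete memoryless channel (DMC) rules out some input, variable-length codes with full feedback (VLF codes) achieve the Shannon capacity $C$ with no errors at all [1], [2]. The transmitter sees the receiver's tentative decision and confirms it with a signal that noise cannot imitate. With variable-length stop-feedback (VLSF) codes [3], the transmitter learns only when to stop and cannot confirm anything. The receiver must wait until the channel outputs have excluded all messages but one.

Devassy *et al.* [4] compared the two setups on the binary erasure channel (BEC). They found the minimum average blocklength of zero-error VLF codes and showed that VLSF codes come within a bounded number of channel uses of it. They observed that the BEC needs no confirmation phase, because the decoder can check by itself that only one codeword remains. They also pointed out that the converse bounds then available for stop feedback hold for full feedback too, and so cannot show whether a gap between the two is fundamental. Yang and Wesel [5] later improved their VLSF achievability bound, and Yavas [6] solved the VLF problem for the BEC at every error probability.

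In this paper, we ask how large the gap is on other channels, and how much feedback closes it. The gap can then be a loss of rate. It is tied to the zero-undetected-error capacity, which goes back to Forney [7] and for which no general single-letter formula is known. The exact values surveyed in [8] are all Shannon capacities, either of the channel itself or of the channel obtained by merging outputs that exclude the same inputs. Zero-error variable-length coding with noisy feedback is studied in [9], where the schemes achieve the zero-undetected-error capacity.

Our contributions are the following.

- For every DMC, we give a nonasymptotic converse bound for zero-error codes with limited feedback (Theorem 4). It yields an explicit condition under which stop feedback, and even feedback of small positive rate, cannot achieve $C$ (Corollary 5).
- For channels whose rows are all the permutations of a probability vector with at least one zero entry, we give an achievability bound that matches the converse asymptotically. This determines the zero-error capacity with stop feedback and at every feedback rate (Theorem 9).
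- For $q\ge 3$ and $0<\delta\le1/q$, we show that the erasure channel has the largest zero-error stop-feedback capacity among all DMCs with $q$ outputs and transition probabilities at most $1-\delta$ (Corollary 10).

*Notation:* The channel $W(y|x)$ has a finite input alphabet $\mathcal X$ and an output alphabet $\mathcal Y$ of size $q$. Every output is reachable from some input. We write $x_1^n=(x_1,\dots,x_n)$ and $W(y_1^n|x_1^n)=\prod_tW(y_t|x_t)$, and we call $x_1^n$ and $y_1^n$ *compatible* if this product is positive. Entropy and relative entropy are denoted by $H$ and $D$, the binary entropy function by $h$, and $\max\{a,0\}$ by $(a)^+$. Logarithms are binary unless stated otherwise.

## II. Definition

The following definition extends [3, Def. 1] by letting the receiver process the outputs before feeding them back.

**Definition 1.** A zero-error $(\ell,M,b)$ code consists of:

1. Common randomness $U$, known at both ends and independent of the message $J$, which is uniform on $\{1,\dots,M\}$.
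2. Feedback symbols $F_n=\varphi_n(U,Y_1^n)$, $n\ge1$, each taking finitely many values.
3. Encoders that produce the channel inputs $X_n=f_n(U,J,F_1^{n-1})$.
4. A stopping time $\tau$ of the filtration $\sigma\{U,Y_1^n\}$ such that
$$\mathbb E[\tau]\le\ell,\qquad H(F\,|\,U)\le b,\qquad\text{where } F=(\tau,F_1^\tau).$$
5. Decoders $g_n$ such that $g_\tau(U,Y_1^\tau)=J$ with probability one.

Full feedback is the case $F_n=Y_n$. A VLSF code is a code in which every $F_n$ is constant. Since the geometric distribution maximizes entropy for a given mean, for a VLSF code we can take
$$b=\log(\ell+1)+\log e.\tag{1}$$

Let $C_0(R_{\rm f})$ be the supremum of $\liminf(\log M)/\ell$ over sequences of zero-error codes with $\ell\to\infty$ and $\limsup b/\ell\le R_{\rm f}$. Let $C_{\rm sf}$ be the same supremum over zero-error VLSF codes. Because feedback is measured by its entropy, our converse bounds cover compressed feedback and information carried by timing. Our codes use only fixed-length feedback words at predetermined times, together with the stop signal.

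The zero-undetected-error capacity $C_{\rm 0u}$ is the supremum of the rates of block codes without feedback for which, uniformly over messages, the output is compatible with only one codeword with probability tending to one. Repeating such a code until this event occurs gives a zero-error VLSF code. Hence
$$C_{\rm 0u}\le C_{\rm sf}\le C_0(0).\tag{2}$$

## III. Existing Results

We first recall what is known for full feedback.

**Theorem 1** ([1], [2], [3, Thm. 4])**.** *Every zero-error $(\ell,M,b)$ code satisfies $\log M\le\ell C$. If $W$ has a zero entry, every rate below $C$ is achievable with zero error and full feedback. Otherwise, no zero-error code has $M\ge2$.*

For some channels, stop feedback achieves the same rate. The next result extends one of Pinsker and Sheverdyaev [10] and covers the BEC.

**Theorem 2** ([11])**.** *If there are positive functions $A$ and $B$ such that $W(y|x)=A(x)B(y)$ whenever $W(y|x)>0$, then $C_{\rm 0u}=C$.*

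Multi-letter expressions for $C_{\rm 0u}$ are given in [11], [12]. Suppose that $\mathcal X\subseteq\mathcal Y$ and $W(x|x)\ge1-\delta$ for all $x$. Bunte, Lapidoth, and Samorodnitsky [8] proved that
$$C_{\rm 0u}\le\log\big(2^{C_{\rm Sp}}+\delta|\mathcal X|(q-1)\big),$$
where $C_{\rm Sp}$ is the Sperner capacity of the channel graph. This bound becomes tight as $\delta\to0$. For the *cyclic triangle channel*, which maps $x\in\mathbb Z_3$ to $x$ with probability $1-\delta$ and to $x+1$ with probability $\delta\in(0,1)$, they showed that $C_{\rm 0u}\le1$ [13].

## IV. Novel Converse Bounds for General DMCs

The meta-converse [14] and its sequential version in [4] compare $W$ with an auxiliary output distribution. They use the fact that decoding sets are disjoint, so that their auxiliary probabilities sum to at most one. Zero-error decoding sets satisfy a further inequality, in which each input arranges the auxiliary distribution in its own way.

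For each input $x$, list the outputs as follows. First come the $z_x$ outputs with $W(y|x)=0$. Then come the others, in order of nonincreasing probability, with ties broken arbitrarily. Let $d(x,y)\in\{1,\dots,q\}$ be the position of $y$ in this list. We call a probability distribution $Q$ on $\{1,\dots,q\}$ *monotone* if $Q(1)\ge\dots\ge Q(q)>0$.

**Lemma 3.** *Let $c(1),\dots,c(M)\in\mathcal X^n$ and $\mathcal D_1,\dots,\mathcal D_M\subseteq\mathcal Y^n$. Assume that each sequence in $\mathcal D_m$ is compatible with $c(m)$ and with no $c(m')$, $m'\ne m$. Then every monotone $Q$ satisfies*
$$\sum_{m=1}^M\ \sum_{y_1^n\in\mathcal D_m}\ \prod_{t=1}^nQ\big(d(c_t(m),y_t)\big)\le1.\tag{3}$$

*Proof:* See Appendix A.

The proof builds on the linear-algebra bounds for Sperner capacity of Calderbank *et al.* [15], Blokhuis [16], and especially Alon [17], who assigns to each codeword a polynomial that vanishes on the sequences it cannot produce. We assign a polynomial to each decodable output sequence instead, so that its degrees record the noise. Lemma 3 leads to our main converse bound.

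**Theorem 4.** *For a DMC $W$ and a monotone $Q$, let*
$$\Gamma_Q=\max_{x\in\mathcal X}\sum_{y:\,W(y|x)>0}W(y|x)\log\frac{W(y|x)}{Q(d(x,y))}.\tag{4}$$
*Every zero-error $(\ell,M,b)$ code for $W$ satisfies*
$$\log M\le\ell\,\Gamma_Q+b.\tag{5}$$
*In particular, $C_{\rm sf}\le\Gamma_Q$ and $C_0(R_{\rm f})\le\Gamma_Q+R_{\rm f}$.*

*Proof:* See Appendix B.

Splitting an output into several equally likely copies cannot hurt a code, so Theorem 4 may also be applied after such a splitting. This gives a test for a loss of rate in terms of the backward channel $P_{X|Y}$.

**Corollary 5.** *For a capacity-achieving input distribution $P$, let*
$$\alpha(P)=\sum_{x\in\mathcal X}\ \min_{y:\,W(y|x)>0}P_{X|Y}(x|y).\tag{6}$$
*If $\alpha(P)<1$ for every capacity-achieving $P$, there is a $\gamma>0$ such that $C_0(R_{\rm f})\le C-\gamma+R_{\rm f}$ for all $R_{\rm f}\ge0$. In particular, $C_{\rm sf}<C$.*

*Proof:* See Appendix C.

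The BEC with erasure probability in $(0,1)$ has $\alpha=1$, so it lies exactly on the boundary of this test.

## V. Novel Bounds for Permutation-Invariant Channels

Fix a probability vector $w=(w_1,\dots,w_s,0,\dots,0)$ of length $q$, where $w_1\ge\dots\ge w_s>0$ and the number of zeros $z=q-s$ is at least one. The *permutation-invariant channel* $W^{(w)}$ has all permutations of $w$ as its rows. Equivalently, an input is a tuple $x=(x(1),\dots,x(s))$ of distinct output symbols, and the channel delivers $x(i)$ with probability $w_i$. Its Shannon capacity is $\log q-H(w)$. Every additive-noise channel with noise distribution $w$ is obtained from it by deleting inputs.

Let the *water level* $\nu\in(0,w_1)$ be the unique solution of
$$\sum_{i=1}^s(w_i-\nu)^+=z\nu,\tag{7}$$
and let $\kappa$ be the largest index with $w_\kappa\ge\nu$. Define
$$\Gamma(w)=\sum_{i=1}^{\kappa}w_i\log\frac{w_i}{\nu}.\tag{8}$$
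By (7), the mass of $w$ above the level $\nu$ is just enough to fill the $z$ empty positions to that level. The result is the monotone distribution
$$Q_w=(\underbrace{\nu,\dots,\nu}_{z+\kappa},w_{\kappa+1},\dots,w_s).\tag{9}$$

Recall that a probability vector is *majorized* by $w$ if, for every $k$, its $k$ largest entries sum to at most the sum of the $k$ largest entries of $w$. Using $Q_w$ in Theorem 4, we obtain the following bound.

**Theorem 6.** *If every row of a DMC with $q$ outputs is majorized by $w$, then every zero-error $(\ell,M,b)$ code for this DMC satisfies*
$$\log M\le\ell\,\Gamma(w)+b.\tag{10}$$

*Proof:* See Appendix D.

For achievability, we use a superposition code that chooses the components $x(s),\dots,x(1)$ in this order. Superposition coding is known to help under mismatched decoding [18], [19], of which zero-undetected-error decoding is a special case. To analyze it here, set $\nu_0=0$ and $\nu_k=(w_1+\dots+w_k)/(z+k)$. For $k=0,\dots,s$, define
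$$W_k(y|x)=\begin{cases}w_i,&\text{if } y=x(i)\text{ for some }i>k,\\ \nu_k,&\text{otherwise.}\end{cases}\tag{11}$$
This is the channel seen when the first $k$ components are chosen at random. Thus $W_0=W^{(w)}$, and $W_s(\cdot|x)$ is uniform.

The next lemma shows that a compatible competitor must be at least as likely as the transmitted codeword under one of the channels $W_k$. Excluding competitors therefore reduces to ordinary likelihood comparisons.

**Lemma 7.** *Let $1\le l\le\kappa$. Suppose that $x_1^n$ and $\tilde x_1^n$ are both compatible with $y_1^n$, and that $\tilde x_t(i)=x_t(i)$ for all $t$ and all $i>l$. Then, for some $k\in\{0,\dots,l-1\}$,*
$$W_k(y_1^n|\tilde x_1^n)\ge W_k(y_1^n|x_1^n).\tag{12}$$

*Proof:* See Appendix E.

The lemma covers only the first $\kappa$ components. The information carried by the others will be fed back and confirmed, as in the full-feedback schemes of [1], [2].

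Let $K_1,\dots,K_n$ be independent with $\mathbb P[K_t=i]=w_i$. Put $\omega_k(i)=w_i$ for $i>k$ and $\omega_k(i)=\nu_k$ for $i\le k$, and define
$$\imath_{k,l}=\sum_{t=1}^n\log\frac{\omega_k(K_t)}{\omega_l(K_t)}.$$

**Theorem 8.** *For positive integers $n,r,M_0,\dots,M_\kappa$, let*
$$\epsilon=(1-w_1)^r+\mathbb E\big[\min\{1,(M_0-1)2^{-\imath_{\kappa,s}}\}\big]+\sum_{0\le k<l\le\kappa}\mathbb E\Big[\min\Big\{1,(M_l-1)\,2^{-\imath_{k,l}}\prod_{k<i<l}M_i\Big\}\Big].\tag{13}$$
*If $\epsilon<1/2$, there exists a zero-error $(\ell,M,b)$ code for $W^{(w)}$ with*
$$M\ge\frac12\prod_{k=0}^\kappa M_k,\qquad\ell=\frac{n+r}{1-2\epsilon},\qquad b=\frac{\lceil\log M_0\rceil+1}{1-2\epsilon}.\tag{14}$$
*When $M_0=1$, it is a VLSF code.*

*Proof:* See Appendix F.

The achievability and converse bounds match asymptotically at every feedback rate.

**Theorem 9.** *Let $w$ have at least one zero entry. For the channel $W^{(w)}$,*
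$$C_{\rm 0u}=C_{\rm sf}=\Gamma(w),\qquad C_0(R_{\rm f})=\min\{C,\ \Gamma(w)+R_{\rm f}\}\quad\text{for all }R_{\rm f}\ge0.\tag{15}$$
*The smallest feedback rate that achieves $C$ is $\log q-H(Q_w)$. Stop feedback achieves $C$ if and only if $w_s\ge1/q$.*

*Proof:* See Appendix G.

Thus each bit of feedback adds exactly one message bit until the Shannon capacity is reached. For $W^{(w)}$, every capacity-achieving distribution has $\alpha(P)=qw_s$, so the test in Corollary 5 is exact on this class. Table I gives some values.

**Table I.** Zero-error capacities of $W^{(w)}$, in bits per channel use.

| $w$ | Stop feedback | Full feedback | Feedback rate needed for $C$ |
|---|---|---|---|
| $(0.99,\,0.01,\,0)$ | 0.990 | 1.504 | 0.514 |
| $(0.9,\,0.1,\,0)$ | 0.900 | 1.116 | 0.216 |
| $(0.6,\,0.4,\,0)$ | 0.614 | 0.614 | 0 |
| $(0.5,\,0.35,\,0.15,\,0)$ | 0.516 | 0.559 | 0.043 |

The case $s=2$ gives a statement about channels with no symmetry.

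**Corollary 10.** *Let $q\ge3$ and $0<\delta\le1/q$. For every DMC with $q$ outputs whose transition probabilities are all at most $1-\delta$, every zero-error VLSF code satisfies*
$$\log M\le\ell(1-\delta)\log(q-1)+\log(\ell+1)+\log e.\tag{16}$$
*Hence $C_{\rm 0u}\le C_{\rm sf}\le(1-\delta)\log(q-1)$. Both inequalities are equalities if some $q-1$ inputs form an erasure channel with erasure probability $\delta$.*

*Proof:* Every row is majorized by $w=(1-\delta,\delta,0,\dots,0)$. For this vector, $\nu=(1-\delta)/(q-1)\ge\delta$ and $\Gamma(w)=(1-\delta)\log(q-1)$. Theorem 6 and (1) give (16). The last claim follows from Theorem 2, applied to the erasure channel. ∎

As an example, consider the three-level channel with errors between adjacent levels,
$$W=\begin{pmatrix}1-\delta&\delta&0\\ \delta/2&1-\delta&\delta/2\\ 0&\delta&1-\delta\end{pmatrix},\qquad0<\delta\le1/3.$$
Its two outer inputs form a BEC, so $C_{\rm sf}=1-\delta$. The middle input adds no rate under stop feedback, although with full feedback it raises the zero-error capacity to nearly $\log3$ when $\delta$ is small.

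For the cyclic triangle channel with $0<\delta<1/3$, Corollary 10 gives $C_{\rm 0u}\le C_{\rm sf}\le1-\delta$. This is strictly below both the bound of [13] and the Shannon capacity $\log3-h(\delta)$.

We do not determine $C_{\rm sf}$ for the cyclic triangle channel, nor for general DMCs. Our results also concern losses of rate, and they do not settle the bounded gap observed in [4] for the BEC itself.

## Appendix A: Proof of Lemma 3

Identify the outputs with $q$ distinct real numbers. For each $x$ and $y$, define
$$p_{x,y}(v)=\prod_{y':\,d(x,y')<d(x,y)}(v-y').$$
This polynomial has degree $d(x,y)-1$, and for every output $y'$,
$$p_{x,y}(y')\ne0\iff d(x,y')\ge d(x,y).\tag{17}$$
Let $\mathcal G=\{(m,y_1^n):y_1^n\in\mathcal D_m\}$. For $g=(m,y_1^n)\in\mathcal G$, put $d_t(g)=d(c_t(m),y_t)$ and
$$p_g(v_1,\dots,v_n)=\prod_{t=1}^np_{c_t(m),y_t}(v_t).$$

We first show that these polynomials are linearly independent. Let $g=(m,y_1^n)$ and $\tilde g=(\tilde m,\tilde y_1^n)$ be in $\mathcal G$, and suppose that $p_g(\tilde y_1^n)\neq0$. By (17) and the compatibility of $y_1^n$ with $c(m)$,
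$$d(c_t(m),\tilde y_t)\ge d_t(g)>z_{c_t(m)}\qquad\text{for all }t.$$
Hence $\tilde y_1^n$ is compatible with $c(m)$, which forces $\tilde m=m$. It follows that $d_t(\tilde g)\ge d_t(g)$ for all $t$, with equality for all $t$ only if $\tilde g=g$.

Order $\mathcal G$ by $\sum_td_t(g)$. The matrix with entry $p_g(\tilde y_1^n)$ in row $g$ and column $\tilde g$ is then triangular, and its diagonal entries are nonzero by (17). This proves linear independence.

Next, expand each $p_g$ in the monomials $\prod_tv_t^{e_t-1}$, where $e\in\{1,\dots,q\}^n$. The coefficient matrix has rank $|\mathcal G|$, so it has a nonsingular $|\mathcal G|\times|\mathcal G|$ submatrix. A nonzero term in the expansion of its determinant gives an injective map $g\mapsto e(g)$ such that the monomial indexed by $e(g)$ occurs in $p_g$. In particular, $e_t(g)\le d_t(g)$ for all $t$. Since $Q$ is monotone,
$$\sum_{g\in\mathcal G}\prod_tQ(d_t(g))\le\sum_{g\in\mathcal G}\prod_tQ(e_t(g))\le\sum_{e\in\{1,\dots,q\}^n}\prod_tQ(e_t)=1.\qquad∎$$

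## Appendix B: Proof of Theorem 4

For almost every $u$, conditioning on $U=u$ gives a deterministic zero-error code with finite $\mathbb E[\tau]$ and $H(F)$. We show that such a code satisfies
$$\log M\le\Gamma_Q\,\mathbb E[\tau]+H(F).\tag{18}$$
Since $\Gamma_Q\ge0$ by the log-sum inequality, averaging (18) over $U$ gives (5).

Fix a value $\phi=(n,\phi_1^n)$ of $F$. Let $c_t(m)=f_t(m,\phi_1^{t-1})$ for $t\le n$. Let $\mathcal B$ be the set of sequences $y_1^n$ on which the receiver sends $\phi_1^n$ and stops at time $n$. For every $y_1^n\in\mathcal B$ and every message $m$,
$$\mathbb P[J=m,\ \tau=n,\ Y_1^n=y_1^n]=\frac1M\,W(y_1^n|c(m)).\tag{19}$$
Because the error probability is zero, a sequence $y_1^n\in\mathcal B$ can be compatible with $c(m)$ only for $m=g_n(y_1^n)$. Lemma 3 therefore applies when $\mathcal D_m$ is the set of sequences in $\mathcal B$ that are compatible with $c(m)$. Define
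$$S=\sum_{t=1}^{\tau}\log\frac{W(Y_t|X_t)}{Q(d(X_t,Y_t))}.$$
By (19) and (3),
$$\mathbb E\big[\mathbb 1\{F=\phi\}\,2^{-S}\big]\le1/M.$$
Multiplying by $P_F(\phi)$ and summing over $\phi$ yields $\mathbb E[P_F(F)2^{-S}]\le1/M$. By Jensen's inequality,
$$\log M\le\mathbb E[S]+H(F).$$

The terms of $S$ are almost surely bounded by a constant. The event $\{\tau\ge t\}$ and the input $X_t$ are determined by $(J,Y_1^{t-1})$, and given these variables the $t$th term has mean at most $\Gamma_Q$. Fubini's theorem now gives $\mathbb E[S]\le\Gamma_Q\sum_{t\ge1}\mathbb P[\tau\ge t]=\Gamma_Q\mathbb E[\tau]$, which proves (18). ∎

## Appendix C: Proof of Corollary 5

In this appendix, information is measured in nats, and $W_x=W(\cdot|x)$. We use the standard optimality conditions [20, Sec. 4.5]. The capacity-achieving output distribution $\mu^*$ is unique and positive, and $D(W_x\|\mu^*)\le C$ for all $x$. Let $\mathcal X^*$ be the set of inputs with equality. An input distribution achieves capacity if and only if it is supported on $\mathcal X^*$ and induces $\mu^*$.

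Fix a rational $\theta$ with $0<\theta<\min_y\mu^*(y)$, and put $\beta=\theta/(1-\theta)$. For $\eta\in(0,1)$ and an output distribution $\mu$ with $\min_y\mu(y)>\theta$, define
$$a_x(\mu)=\min_{y:\,W(y|x)>0}\frac{W(y|x)}{\mu(y)},$$
$$G_x(\mu,\eta)=D(W_x\|\mu)-\theta a_x(\mu)\ln(1-\eta)-\big(1-\theta a_x(\mu)\big)\ln(1+\beta\eta).$$

Suppose first that $\mu$ is rational, and let $L$ be a common denominator of $\mu$ and $\theta$. Split each output $y$ into $L\mu(y)$ equally likely copies. Every code for $W$ is a code with the same parameters for the new channel, which has $L$ outputs. In the list of input $x$, each of the last $L\theta$ outputs has probability $a_x(\mu)/L$.

Let $Q$ equal $(1-\eta)/L$ on the last $L\theta$ positions and $(1+\beta\eta)/L$ elsewhere. This is a monotone distribution, and for the new channel (4) equals $\max_xG_x(\mu,\eta)$. By Theorem 4 and continuity in $\mu$, it suffices to find one pair $(\mu,\eta)$, rational or not, with $\max_xG_x(\mu,\eta)<C$.

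Take $\mu(y)=\mu^*(y)(1+\eta\psi(y))$, where $\sum_y\mu^*(y)\psi(y)=0$. As $\eta\to0$,
$$G_x(\mu,\eta)=D(W_x\|\mu^*)+\eta\,\Delta_x(\psi)+O(\eta^2),$$
where
$$\Delta_x(\psi)=\beta\big(a_x(\mu^*)-1\big)-\sum_yW(y|x)\psi(y).$$
Linear programming duality gives
$$\min_\psi\max_{x\in\mathcal X^*}\Delta_x(\psi)=\max_P\ \beta\Big(\sum_xP(x)a_x(\mu^*)-1\Big)=\max_P\ \beta\big(\alpha(P)-1\big),$$
where $P$ ranges over the distributions on $\mathcal X^*$ that induce $\mu^*$. This set is compact, so the maximum is negative by assumption. For a minimizing $\psi$ and small $\eta>0$, we thus have $G_x(\mu,\eta)<C$ for $x\in\mathcal X^*$. The same holds for the other inputs, because they satisfy $D(W_x\|\mu^*)<C$. ∎

## Appendix D: Proof of Theorem 6

For $W^{(w)}$, the output of probability $w_i$ has position $z+i$ in the list of each input. By (9), $Q_w(z+i)$ equals $\nu$ for $i\le\kappa$ and $w_i$ for $i>\kappa$. Hence $\Gamma_{Q_w}=\Gamma(w)$, and Theorem 4 proves (10) for this channel.

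Now let every row of $W$ be majorized by $w$. Then every row is a convex combination of permutations of $w$ [21, Ch. 2]. For each time $n$ and each input $x$ of $W$, draw an input $T_{n,x}$ of $W^{(w)}$ according to the weights of this combination, independently of everything else.

Given a code for $W$, append the array $T$ to $U$, and send $T_{n,x}$ over $W^{(w)}$ whenever the code would send $x$ at time $n$. The joint distribution of $U$, $J$, and the outputs is unchanged, and $H(F|U,T)\le H(F|U)$. The result is a zero-error $(\ell,M,b)$ code for $W^{(w)}$, so (10) holds. ∎

## Appendix E: Proof of Lemma 7

For $i=0,\dots,s$, let $N_i$ be the number of times $t$ at which $y_t\notin\{x_t(i+1),\dots,x_t(s)\}$. Define $\tilde N_i$ in the same way for $\tilde x_1^n$. Compatibility gives $N_0=\tilde N_0=0$, and the assumption on the components gives $N_i=\tilde N_i$ for $i\ge l$.

We have $y_t=x_t(i)$ at exactly $N_i-N_{i-1}$ times, and $N_s=n$. Hence, for $k<s$ and with the convention $0^0=1$,
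$$W_k(y_1^n|x_1^n)=\nu_k^{N_k}\prod_{i=k+1}^sw_i^{N_i-N_{i-1}}=w_s^n\Big(\frac{\nu_k}{w_{k+1}}\Big)^{N_k}\prod_{i=k+1}^{s-1}\Big(\frac{w_i}{w_{i+1}}\Big)^{N_i}.\tag{20}$$
The same formula holds for $\tilde x_1^n$ with $\tilde N_i$ in place of $N_i$.

Let $k$ be the largest index in $\{0,\dots,l-1\}$ with $\tilde N_k\le N_k$. It exists because $k=0$ qualifies. Then $\tilde N_i\ge N_i$ for all $i>k$.

Each ratio $w_i/w_{i+1}$ is at least one. By (7), $w_1+\dots+w_k-k\nu\le z\nu$, so $\nu_k\le\nu$. Also, $\nu\le w_{k+1}$ because $k+1\le\kappa$. Thus $\nu_k/w_{k+1}\le1$. Replacing $N$ by $\tilde N$ therefore decreases none of the factors on the right side of (20), which proves (12). ∎

## Appendix F: Proof of Theorem 8

*Codebook.* A message is a tuple $(m_0,m_\kappa,\dots,m_1)$ with $m_k\in\{1,\dots,M_k\}$. For each $m_0$ and each $t\le n$, draw the components $x_t(\kappa+1),\dots,x_t(s)$ uniformly among tuples of distinct symbols. Then, for $k=\kappa,\dots,1$, for each prefix $(m_0,m_\kappa,\dots,m_k)$, and for each $t$, draw $x_t(k)$ uniformly from the $z+k$ symbols not used by the higher components of that prefix at time $t$. Every draw uses fresh randomness.

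*One round.* Fix an output $y^*$, an input $x^+$ with $x^+(1)=y^*$, and an input $x^-$ that cannot produce $y^*$. The latter exists because $z\ge1$.

1. The transmitter sends its codeword.
2. The receiver feeds back an index $\hat m_0$ that maximizes $W_\kappa(Y_1^n|\cdot)$. This likelihood depends on a codeword only through $m_0$.
3. The transmitter sends $r$ copies of $x^+$ if $\hat m_0=m_0$, and $r$ copies of $x^-$ otherwise.
4. The receiver stops if $y^*$ appeared in step 3 and exactly one message with first entry $\hat m_0$ has a codeword compatible with $Y_1^n$. It outputs that message. Otherwise, a new round begins and the old outputs are ignored.

The appearance of $y^*$ proves that $\hat m_0=m_0$, and the transmitted codeword is always compatible with the output. The decision is therefore never wrong. If $M_0=1$, the feedback is constant and the code is a VLSF code.

*Probability that a round fails.* We follow the argument of the random-coding union bound [14, Thm. 16]. Fix the transmitted message, and condition on its codeword $x_1^n$ and on the output $y_1^n$. Writing $y_t=x_t(K_t)$, we have $W_k(y_t|x_t)=\omega_k(K_t)$.

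Let $k<l$. Suppose that $\tilde X$ shares the components above $l$ with an input $x$, and that its components $k+1,\dots,l$ are distinct and uniformly chosen from the $z+l$ remaining symbols. If $y$ is one of these remaining symbols, then
$$\mathbb E[W_k(y|\tilde X)]=\frac{w_{k+1}+\dots+w_l+(z+k)\nu_k}{z+l}=\nu_l=W_l(y|x).$$
For any other $y$, we have $W_k(y|\tilde X)=W_l(y|x)$ directly from (11). If $\tilde X_1,\dots,\tilde X_n$ are drawn independently in this way from $x_1,\dots,x_n$, Markov's inequality gives
$$\mathbb P\big[W_k(y_1^n|\tilde X_1^n)\ge W_k(y_1^n|x_1^n)\big]\le\frac{W_l(y_1^n|x_1^n)}{W_k(y_1^n|x_1^n)}=2^{-\imath_{k,l}}.\tag{21}$$

A round can fail in three ways.

- The estimate $\hat m_0$ is correct, but $y^*$ does not appear. This has probability at most $(1-w_1)^r$.
- The estimate $\hat m_0$ is wrong. By (21) with $(k,l)=(\kappa,s)$ and the union bound, this has probability at most the second term of (13). If $\kappa=s$, that bound holds trivially.
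- Another message $\tilde m$ with $\tilde m_0=m_0$ has a compatible codeword.

In the third case, let $l\in\{1,\dots,\kappa\}$ be the largest index with $\tilde m_l\ne m_l$. The two codewords share all components above $l$, so (12) holds for some $k<l$ by Lemma 7. The left side of (12) depends only on the prefix $(m_0,\tilde m_\kappa,\dots,\tilde m_{k+1})$. For fixed $k$ and $l$, there are $(M_l-1)\prod_{k<i<l}M_i$ such prefixes, and (21) applies to each. The union bound gives the last term of (13).

*Expurgation.* Some codebook thus has average failure probability at most $\epsilon$. At least half of its messages have failure probability at most $2\epsilon$. Keep only these messages and leave the receiver unchanged. Given the message, the rounds are independent, so their expected number is at most $1/(1-2\epsilon)$.

Each round takes $n+r$ channel uses. The transcript $F$ has a prefix-free description with $\lceil\log M_0\rceil+1$ bits per round, namely $\hat m_0$ and a stop flag. Since entropy is at most the expected length of such a description, (14) follows. ∎

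## Appendix G: Proof of Theorem 9

Theorems 1 and 6, together with (2), give the upper bounds in (15).

For the lower bounds, let $H_k=-\mathbb E[\log\omega_k(K_1)]$. This is the entropy of $W_k(\cdot|x)$, that is, the conditional entropy of the output given the components above $k$ of a uniformly chosen input. Hence
$$H(w)=H_0\le H_1\le\dots\le H_s=\log q.$$
By (7), $\nu_\kappa=\nu$. Therefore $H_\kappa=H(Q_w)$, $H_\kappa-H_0=\Gamma(w)$, and $H_s-H_\kappa=C-\Gamma(w)$.

Fix $\eta\in(0,1)$ and let $\rho=\min\{R_{\rm f},C-\Gamma(w)\}$. In Theorem 8, take $r=\lceil\sqrt n\rceil$ and
$$M_0=\big\lfloor2^{n(1-\eta)\rho}\big\rfloor,\qquad M_k=\big\lfloor2^{n(1-\eta)(H_k-H_{k-1})}\big\rfloor,\quad1\le k\le\kappa.$$
Consider the term of (13) with indices $(k,l)$. If $H_l=H_{l-1}$, then $M_l=1$ and the term is zero. Otherwise $H_l-H_k>0$, and the coefficient of $2^{-\imath_{k,l}}$ is at most $2^{n(1-\eta)(H_l-H_k)}$. Since $\imath_{k,l}/n\to H_l-H_k$ in probability, the term tends to zero. The second term of (13) vanishes for the same reason, and the first because $r\to\infty$.

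Thus $\epsilon\to0$. By (14), the codes achieve the rate $(1-\eta)(\Gamma(w)+\rho)$, and $b/\ell\to(1-\eta)\rho\le R_{\rm f}$. Letting $\eta\to0$ proves the formula for $C_0(R_{\rm f})$.

For $\rho=0$, we have $M_0=1$. The expurgated codebook is then a block code in which, for every message, the output is compatible with a second codeword with probability at most $2\epsilon$. Hence $C_{\rm 0u}\ge\Gamma(w)$, and (2) completes the proof of (15).

Finally, $C-\Gamma(w)=\log q-H(Q_w)$ is zero if and only if $Q_w$ is uniform. If $Q_w$ is uniform, then $\kappa=s$ and $w_s\ge\nu=1/q$. Conversely, if $w_s\ge1/q$, then $\nu=1/q$ solves (7) and $Q_w$ is uniform. ∎
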